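# The exact exchange rate between quantum and classical experiments in machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Kueng and Preskill showed that if a quantum machine learning (ML) model reaches average prediction error $\epsilon$ with $N_Q$ coherent queries to a process with $m$ output qubits, then a classical model reaches error $O(\epsilon)$ with $O(mN_Q/\epsilon)$ experiments. We remove the multiplicative loss in the error and find the exact cost of doing so. For every tolerance $\gamma\in(0,1)$, a classical model reaches error $\epsilon+\gamma$ with
$$N_C=(1+o(1))\,\frac{2mN_Q}{1-H_2\big(\tfrac{1+\sqrt\gamma}{2}\big)}$$
experiments as $mN_Q\to\infty$, where $H_2$ is the binary entropy. One classical model does this for all processes and all input distributions. It competes even with quantum models whose memory is destroyed by a single prediction. A strong converse shows that the formula is optimal, including its constant, whenever $\epsilon+\gamma<1$. If the experiment is connected to the quantum memory by a noisy channel, the exact rate is obtained by replacing $2m$ with the entanglement-assisted capacity of that channel. For adversarially chosen inputs, we give an explicit classical model whose expected total excess error is at most $(4\ln2)mN_Q$ over any number of predictions. This constant is also optimal.

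## I. INTRODUCTION

A scientist who wants to predict the outcome of an experiment can measure after every run and fit a model to the records. With a quantum computer, the scientist could instead process many runs coherently. It is natural to ask how many ordinary runs one coherent run is worth.

Huang, Kueng and Preskill (HKP) [1] posed this question for functions
$$f(x)=\operatorname{tr}\big(O\,\mathcal E(|x\rangle\langle x|)\big). \tag{1}$$
Here $x\in\{0,1\}^n$, the map $\mathcal E$ is an unknown completely positive trace-preserving (CPTP) map from $n$ to $m$ qubits, and $O$ is a known observable with $\|O\|\le1$. They fix a family $\mathcal F$ of maps and an input distribution $\mathcal D$. They then assume that a quantum model with $N_Q$ queries outputs, with high probability and for every $\mathcal E\in\mathcal F$, a function with mean squared error at most $\epsilon$. Their conclusion is that $O(mN_Q/\epsilon)$ classical experiments give error $O(\epsilon)$. They also exhibit a problem where this order is needed.

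That theorem leaves room for quantum advantage in three ways. First, the classical error may be several times the quantum error, however much data is collected. Once $\epsilon$ exceeds a small constant, the guarantee is no better than predicting zero. Second, the quantum model must produce an entire function. A quantum memory may answer any one question accurately without being able to answer all of them. Third, the classical model is tailored to $\mathcal F$ and $\mathcal D$, whereas a quantum model might adapt to whichever process it meets.

We close all three gaps. Every quantum model has a single classical counterpart which, on each process and each input distribution, satisfies
$$\text{classical error}\ \le\ \text{quantum error}+O(mN_Q/N_C).$$
We then determine the asymptotically exact tradeoff. The number of classical experiments needed per quantum query is a ratio of two channel capacities. The numerator is the entanglement-assisted capacity of the link from the experiment to the quantum memory. The denominator is the capacity of a binary symmetric channel with bias $\sqrt\gamma$, where $\gamma$ is the tolerated excess error. The ratio does not depend on the quantum error $\epsilon$.

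| | HKP [1] | This work |
|---|---|---|
| Classical error | $O(\epsilon)$ | $\epsilon+\gamma$ for any $\gamma>0$ |
| Experiments per query | $O(m/\epsilon)$ | exact asymptotic value |
| Quantum model | outputs a whole function | may be consumed by one prediction |
| Classical model | built from $\mathcal F$ and $\mathcal D$ | the same for all $\mathcal E$ and $\mathcal D$ |
| Noisy link to memory | same bound | $2m$ replaced by the link capacity |

As in [1], we count only runs of $\mathcal E$ and place no limit on computation.

## II. MACHINE LEARNING SETTINGS

Registers are finite dimensional, predictions have finite precision, and $\log$ is in base 2. Predictions lie in $[-1,1]$, since clipping cannot increase the error. For given $\mathcal E$ and $\mathcal D$, the error of a function $h$ is
$$R(h)=\mathbb E_{x\sim\mathcal D}\,|h(x)-f(x)|^2 .$$

*a. Classical ML.* In each of $N_C$ experiments the model chooses a string $x_t$ and applies a POVM to $\mathcal E(|x_t\rangle\langle x_t|)$. Both choices may depend on earlier outcomes. The model then outputs a function $h_C$. Our lower bounds hold for all such models.

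*b. Restricted classical ML.* The model always measures $O$, so its outcome $o_t\in[-1,1]$ has mean $f(x_t)$. Our average-case upper bounds use only such models, with the $x_t$ drawn independently from $\mathcal D$.

*c. Quantum ML.* The model prepares a memory state
$$\rho_{\mathcal E}=\mathcal C_{N_Q}(\mathcal E\otimes\mathcal I)\,\mathcal C_{N_Q-1}\cdots\mathcal C_1(\mathcal E\otimes\mathcal I)(\rho_0), \tag{2}$$
where the state $\rho_0$ and the CPTP maps $\mathcal C_i$ do not depend on $\mathcal E$. On input $x$, it measures an observable $A_x$ with $\|A_x\|\le1$ on the memory and announces the outcome. The $A_x$ need not commute. The error of a memory state $\rho$ is the mean squared error of one prediction,
$$R(\rho)=\mathbb E_{x\sim\mathcal D}\operatorname{tr}\big[\rho\,(A_x-f(x))^2\big].$$

General POVMs would add no power, as is familiar from estimation theory [25]. Indeed, for a POVM $\{M_z\}$ with outcomes $z\in[-1,1]$, put $A=\sum_z zM_z$. Then $\sum_z z^2M_z-A^2=\sum_z(z-A)M_z(z-A)\ge0$. So measuring $A$ gives the same mean and no larger second moment.

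We say that the model **achieves error $\epsilon$ with probability $p$** on $(\mathcal E,\mathcal D)$ if some state $\rho$ satisfies
$$p\rho\le\rho_{\mathcal E}\qquad\text{and}\qquad R(\rho)\le\epsilon. \tag{3}$$
For $p=1$ this says that a single prediction has mean squared error at most $\epsilon$.

Condition (3) also covers the hypothesis of [1], where the model outputs a function $h_Q$ with $R(h_Q)\le\epsilon$ with probability at least $p$. To see this, let the last processing step write the table of $h_Q$ into the memory, and let $A_x$ read entry $x$. Then take $\rho$ to be the memory state conditioned on success.

## III. AVERAGE-CASE PREDICTION ERROR

For $a\in[0,1]$, the capacity of the binary symmetric channel with bias $a$ is
$$c(a)=1-H_2\Big(\frac{1+a}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)},\qquad \frac{a^2}{2\ln2}\le c(a)\le a^2. \tag{4}$$

**Theorem 1.** *Fix an $m$-qubit observable $O$ with $\|O\|\le1$ and a quantum ML model with $N_Q$ queries. Let $a,p\in(0,1]$, $\delta\in(0,1)$, and*
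$$N_C\ \ge\ \frac{2mN_Q+\log(1/p)}{c(a)}.$$
*There is a restricted classical ML model with $N_C$ experiments that has the following property. For every CPTP map $\mathcal E$, every distribution $\mathcal D$ and every $\epsilon$ such that the quantum model achieves error $\epsilon$ with probability $p$ on $(\mathcal E,\mathcal D)$,*
$$R(h_C)\ \le\ \epsilon+\Big(a+5\sqrt{\ln(1/\delta)/N_C}\Big)^2 \tag{5}$$
*with probability at least $1-\delta$. There is also such a model with the guarantee $\mathbb E\,R(h_C)\le\epsilon+a^2$.*

By (4), for every $N_C$ there is a classical model with
$$R(h_C)\le\epsilon+\frac{\Big(\sqrt{(4\ln2)\,mN_Q+2\ln(1/p)}+5\sqrt{\ln(1/\delta)}\Big)^2}{N_C} \tag{6}$$
with probability at least $1-\delta$. (If this would require $a>1$, take $h_C=0$.) Setting the last term equal to $\epsilon$ recovers the theorem of [1].

*Proof sketch.* There are two parts. The first shows that every memory state $\rho_{\mathcal E}$ is dominated by $4^{mN_Q}\sigma$ for one fixed state $\sigma$. Thus, under any prior on the process, the memory holds at most $2mN_Q$ bits about it.

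The second part compares the memory with a stream of classical outcomes. Suppose that at some step the quantum prediction beats the best classical prediction by $a^2$. We show that the memory then holds at least $c(a)$ bits about the next outcome, given the earlier ones. By the chain rule, these contributions add up to at most $2mN_Q$. The chain rule is applied to the unmeasured memory, so the observables $A_x$ never have to be measured together. A minimax argument removes the prior. To obtain high probability without losing the constant, we let the opponent in this argument condition the data on any event of probability at least $\delta$. Appendix B gives the details.

The next theorem is a strong converse. Slightly below the number of experiments in Theorem 1, classical models can fail with probability close to one.

**Theorem 2.** *Let $m,N_Q\ge1$ and $k=2mN_Q$. Let $\epsilon\ge0$, $\eta\in(0,1)$ and $a>0$ with $0<\gamma<a^2<1-\epsilon$. There is a problem $(n,O,\mathcal D,\mathcal F)$ with $m$ output qubits such that:*

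1. *A quantum ML model with $N_Q$ queries outputs, with certainty and for every $\mathcal E\in\mathcal F$, a function of error at most $\epsilon$.*
2. *For every classical ML model with $N_C\le(1-\eta)k/c(a)$, there is an $\mathcal E\in\mathcal F$ on which*
$$\Pr[R(h_C)\le\epsilon+\gamma]\ \le\ \frac{13}{\eta^2k}+\frac{2a^2}{a^2-\gamma}\,2^{-\eta k/2}. \tag{7}$$

Say that a model *solves* a problem to error $\epsilon$ if, for every $\mathcal E\in\mathcal F$, it outputs a function of error at most $\epsilon$ with probability at least $2/3$. Let $N_C^\star=N_C^\star(m,N_Q,\epsilon,\gamma)$ be the least $N$ with the following property: every problem with $m$ output qubits that can be solved to error $\epsilon$ with $N_Q$ quantum queries can be solved to error $\epsilon+\gamma$ with $N$ classical experiments.

**Corollary 1.** *Fix $\zeta>0$. As $mN_Q\to\infty$,*
$$N_C^\star=(1+o(1))\,\frac{2mN_Q}{c(\sqrt\gamma)},$$
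*uniformly over $\epsilon\ge0$ and $\gamma>0$ with $\epsilon+\gamma\le1-\zeta$. This holds for both restricted and unrestricted classical models.*

For small $\gamma$, one coherent query is therefore worth up to about $(4\ln2)\,m/\gamma$ classical experiments. Theorem 2 and Corollary 1 are proved in Appendix C.

The factor $2m$ is the capacity of superdense coding on $m$ qubits, and this interpretation extends to noisy hardware. Suppose that the output of the experiment reaches the quantum computer through a known channel $\mathcal N$ with $m$ input qubits. Then $\mathcal E$ is replaced by $\mathcal N\circ\mathcal E$ in (2), while the target (1) and the classical experiments stay the same. Define $N^\star_{C,\mathcal N}$ as above for these quantum models. The entanglement-assisted capacity [22] is
$$C_E(\mathcal N)=\max_\psi I(A':B)_{(\mathcal I\otimes\mathcal N)(\psi)},$$
where $\psi$ ranges over pure states of a reference $A'$ and the channel input, and $B$ is the channel output.

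**Theorem 3.** *For every channel $\mathcal N$ and all $\epsilon\ge0$, $\gamma>0$ with $\epsilon+\gamma<1$,*
$$\lim_{N_Q\to\infty}\frac{N^\star_{C,\mathcal N}}{N_Q}=\frac{C_E(\mathcal N)}{c(\sqrt\gamma)}.$$

The proof is in Appendix D. The theorem gives a sharp noise threshold for long training runs. If $C_E(\mathcal N)<c(\sqrt\gamma)$, classical ML comes within $\gamma$ of every quantum model while using fewer runs. If $C_E(\mathcal N)>c(\sqrt\gamma)$, it needs more runs on some problems.

Because Theorem 1 holds for each process separately, it also applies to hybrid models. Suppose a model performs $N_0$ classical experiments and then makes $N_Q$ coherent queries that depend on the results. Apply Theorem 1 with $p=1$ conditionally on those results. Then $N_0+\lceil2mN_Q/c(\sqrt\gamma)\rceil$ classical experiments match the expected error of the hybrid model to within $\gamma$. Only the coherent queries incur an overhead.

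## IV. WORST-CASE PREDICTION ERROR

HKP proved that classical ML may need exponentially more experiments to become accurate on every input [1]. We show that this advantage has a bounded cost when the classical model keeps learning while it is in use.

In round $t$, an adversary who knows $\mathcal E$ and the past picks $x_t$. The classical model announces a prediction $h_t$. The experiment is then run once on $x_t$, and the model sees the outcome $o_t$ of measuring $O$.

**Theorem 4.** *For every quantum ML model with $N_Q$ queries there is an explicit restricted classical model such that, for every $\mathcal E$, every adversary, every $T$, every $p\in(0,1]$ and every state $\rho$ with $p\rho\le\rho_{\mathcal E}$,*
$$\mathbb E\sum_{t=1}^T|h_t-f(x_t)|^2\le\mathbb E\sum_{t=1}^T\operatorname{tr}\big[\rho(A_{x_t}-f(x_t))^2\big]+(4\ln2)\,mN_Q+2\ln\frac1p .$$
*The constant $4\ln2$ cannot be reduced.*

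The right side grants the quantum model an undisturbed copy of its memory in every round. If that model has error at most $\epsilon$ on every input with constant probability, the expected total classical error is at most $\epsilon T+O(mN_Q)$. The proof is in Appendix E.

## V. CONCLUSION AND OUTLOOK

Classical ML can approach the average prediction error of any quantum model as closely as desired, on every process at once. The largest possible cost per coherent query is asymptotically $C_E/c(\sqrt\gamma)$ experiments, with $C_E=2m$ for an ideal link.

These results concern data only. Our classical models simulate the quantum model and may take exponential time, so computational advantages remain possible. The problems that attain the rate are also artificial. It would be useful to know how close natural families, such as evolutions under local Hamiltonians, come to the rate, and when the classical model can be made efficient.

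## APPENDIX A: RELATED WORKS

*a. Limits on quantum advantage in learning.* Polynomial relations between classical and quantum learning of Boolean concepts go back to Servedio and Gortler [2]. Optimal relations are known for quantum examples [3], for exact learning [4], and for forward access to state-preparation unitaries [5]. These works treat oracles of a specified form. The closest result for arbitrary processes is Theorem 1 of [1], whose setting we adopt. Its proof fits the data within a packing net of $\mathcal F$, which causes the constant-factor loss in error.

*b. Learning quantum states.* Aaronson [6] showed that the predictions of a quantum state can be learned from a number of samples linear in its number of qubits. Online versions have regret of order $\sqrt T$ for Lipschitz losses of expectation values [7], including bounds in terms of relative entropy [8]. We compete with actual measurement outcomes, which permits bounded regret. Boddu, Jain and Lin [9] replace a quantum message by a classical one using the pretty good measurement, at the price of a constant factor in the error.

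*c. Classical aggregation.* Competing with a family of classical predictors, with leading constant one and rate $1/N$, is a well-studied problem [10–13]. When the $A_x$ commute, such results can be combined with Lemma 1 below to give bounds of the same order as (6). They do not apply directly to noncommuting $A_x$, since there is then no distribution over prediction functions.

*d. Techniques.* Bounding Bayesian excess risk by the chain rule for mutual information appears in [14, 15], and its minimax form in [17]. Lemma 2 is a nonlinear version of an inequality of Wu and Verdú [16]. Conditioning on a bad event and paying for it in relative entropy follows Marton [18]. The converse combines superdense coding [20], the Johnson bound for the Hadamard code, and Wolfowitz's Chebyshev argument [21]. Theorem 3 uses the coding theorems of [23, 24]. The model in Theorem 4 combines Vovk's aggregating algorithm [10] with matrix exponential weights [19].

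## APPENDIX B: PROOF OF THEOREM 1

Quantum relative entropy $D$ and mutual information $I$ are measured in bits. The classical divergence $\mathrm{KL}$ is measured in nats.

### 1. Information-theoretic bound for quantum ML

Let $\mathcal R(X)=\operatorname{tr}(X)\,\mathbb 1/2^m$. Let $\sigma$ be the state (2) with $\mathcal R$ in place of $\mathcal E$. It depends only on the quantum model.

**Lemma 1.** *Every CPTP map $\mathcal E$ satisfies $\rho_{\mathcal E}\le4^{mN_Q}\sigma$. Hence every state $\rho$ with $p\rho\le\rho_{\mathcal E}$ satisfies $D(\rho\|\sigma)\le2mN_Q+\log(1/p)$.*

*Proof.* Summing over the $m$-qubit Pauli operators gives $4^m\mathcal R(X)=\sum_PP\mathcal E(X)P$. The term $P=\mathbb 1$ is $\mathcal E(X)$, so $4^m\mathcal R=\mathcal E+\mathcal E'$ with $\mathcal E'$ completely positive. Substitute this into each of the $N_Q$ positions in (2) and expand. This writes $4^{mN_Q}\sigma$ as $\rho_{\mathcal E}$ plus positive semidefinite terms. The second claim follows from operator monotonicity of the logarithm. ∎

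### 2. Upper bound for restricted classical ML

**Lemma 2.** *Let $U,w,y$ be random variables with finite ranges and $y\in[-1,1]$. Put $h=\mathbb E[y|U]$ and $g=\mathbb E[y|U,w]$. Then*
$$c\Big(\sqrt{\mathbb E(g-h)^2}\Big)\le I(w:y\,|\,U).$$

*Proof.* By (4), the function $\Phi(t)=c(\sqrt t)$ is convex on $[0,1]$ with $\Phi(0)=0$. It is therefore superadditive. Use fresh randomness to round $y$ to a sign $b$ with conditional mean $y$. By data processing,
$$I(w:y|U)\ge I(w:b|U)=\mathbb E\big[\Phi(g^2)-\Phi(h^2)\big].$$
Let $V=\mathbb E[(g-h)^2|U]$, so that $\mathbb E[g^2|U]=h^2+V$. Jensen's inequality and superadditivity give
$$\mathbb E[\Phi(g^2)|U]-\Phi(h^2)\ge\Phi(h^2+V)-\Phi(h^2)\ge\Phi(V).$$
Average over $U$ and apply Jensen's inequality again. ∎

Let $X=\{0,1\}^n$, and let $Y\subset[-1,1]$ be the spectrum of $O$. For a distribution $\mu$ on $X\times Y$, define
$$L_\mu(h)=\mathbb E_\mu(h(x)-y)^2,\qquad L_\mu(\rho)=\mathbb E_\mu\operatorname{tr}[\rho(A_x-y)^2].$$
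A *rule* $H$ assigns a function $h_S:X\to[-1,1]$ to each data set $S=((x_t,y_t))_{t\le N}\in(X\times Y)^N$. The rules form a compact convex subset of a Euclidean space.

Fix $K,\lambda\ge0$. Let $\Theta$ be the set of triples $\theta=(\mu,\rho,\nu)$ in which $\mu$ is a distribution on $X\times Y$, $\rho$ is a state with $D(\rho\|\sigma)\le K$, and $\nu$ is a distribution on data sets with $\mathrm{KL}(\nu\|\mu^N)\le\lambda$. Set
$$G(H,\theta)=\mathbb E_{S\sim\nu}L_\mu(h_S)-L_\mu(\rho).$$

**Proposition 1.** *If $Nc(a)\ge K$, there is a rule $H$ such that $G(H,\theta)\le\Gamma:=(a+5\sqrt{\lambda/N})^2$ for all $\theta\in\Theta$.*

*Proof.* Steps 1–3 show that for every finitely supported prior $\pi$ on $\Theta$, some rule has $\mathbb E_\pi G(H,\theta)\le\Gamma$. Step 4 removes the prior.

*Step 1: the information in the memory.* Draw $\theta\sim\pi$. Given $\theta$, draw $S\sim\nu_\theta$ and independently prepare a register $Q$ in the state $\rho_\theta$. With $\bar\rho=\mathbb E_\pi\rho_\theta$, data processing gives
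$$I(S:Q)\le I(\theta:Q)=\mathbb E_\pi D(\rho_\theta\|\sigma)-D(\bar\rho\|\sigma)\le K.$$
Write $S_{<t}$ for the first $t-1$ pairs. Apply the chain rule and drop the nonnegative terms $I(x_t:Q|S_{<t})$ to obtain
$$\sum_{t=1}^NI(y_t:Q\,|\,S_{<t},x_t)\le K. \tag{8}$$

Now choose $t\in\{1,\dots,N\}$ uniformly and independently, and put $(x,y)=(x_t,y_t)$. Measure $A_x$ on $Q$ and call the outcome $w$. This is the only measurement made on $Q$. Let $P$ be the law of $(t,\theta,S_{<t},x,y,w)$, and put $U=(t,S_{<t},x)$. The measurement is determined by $U$, so data processing and (8) give
$$I_P(w:y|U)\le K/N\le c(a).$$
Define $h(U)=\mathbb E_P[y|U]$ and $g(U,w)=\mathbb E_P[y|U,w]$, with value $0$ at arguments of probability zero. Put
$$u=\sqrt{\mathbb E_P(g-h)^2},\qquad v=\sqrt{\mathbb E_P(g-w)^2}.$$
Since $c$ is strictly increasing, Lemma 2 yields $u\le a$.

Let $\xi=(h-y)^2-(w-y)^2$. Both $h$ and $w$ are functions of $(U,w)$, and $y-g$ is orthogonal under $P$ to all such functions. Therefore
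$$\mathbb E_P\,\xi=u^2-v^2. \tag{9}$$

*Step 2: the rule.* Set $h_S(x)=\frac1N\sum_{t=1}^Nh(t,S_{<t},x)$. Define a second law $\tilde P$ as follows. Draw $(t,\theta,S_{<t})$ as under $P$, draw a fresh pair $(x,y)\sim\mu_\theta$, and obtain $w$ by measuring $A_x$ on $\rho_\theta$. Then $\mathbb E_{\tilde P}(w-y)^2=\mathbb E_\pi L_{\mu_\theta}(\rho_\theta)$. By convexity of the square,
$$\mathbb E_\pi G(H,\theta)\le\mathbb E_{\tilde P}\,\xi. \tag{10}$$

*Step 3: change of measure.* The laws $P$ and $\tilde P$ differ only in the conditional law of $(x,y)$ given $(t,\theta,S_{<t})$. The chain rule for $\mathrm{KL}$ gives
$$\mathrm{KL}(P\|\tilde P)=\tfrac1N\,\mathbb E_\pi\mathrm{KL}(\nu_\theta\|\mu_\theta^N)\le\lambda/N.$$
Let $d^2=\sum(\sqrt{\tilde P}-\sqrt P)^2$, where the sum runs over the finite sample space. By Jensen's inequality, $\mathrm{KL}(P\|\tilde P)\ge-2\ln\sum\sqrt{P\tilde P}\ge d^2$. Hence $d\le\sqrt{\lambda/N}$.

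We have $\xi\le4$ and $|\xi|\le4|h-w|$, so $\sqrt{\mathbb E_P\xi^2}\le4(u+v)$. We also have the pointwise identity
$$\tilde P-P=2\sqrt P\,\big(\sqrt{\tilde P}-\sqrt P\big)+\big(\sqrt{\tilde P}-\sqrt P\big)^2.$$
Multiply by $\xi$, sum, and use Cauchy–Schwarz and (9):
$$\mathbb E_{\tilde P}\,\xi\le u^2-v^2+8d(u+v)+4d^2\le u^2+8du+20d^2\le(u+5d)^2\le\Gamma.$$
The second inequality uses $8dv-v^2\le16d^2$. With (10), this proves the claim for $\pi$.

*Step 4: removing the prior.* The function $G(\cdot,\theta)$ is convex and continuous. For a finite set $\Theta_0\subset\Theta$, the minimax theorem [26] gives
$$\min_H\max_{\theta\in\Theta_0}G(H,\theta)=\max_{\pi\text{ on }\Theta_0}\min_H\mathbb E_\pi G(H,\theta)\le\Gamma.$$
Thus any finitely many of the closed sets $\{H:G(H,\theta)\le\Gamma\}$ have a common point. By compactness, all of them do. ∎

### 3. Combining the two bounds

Take the rule from Proposition 1 with $N=N_C$, $K=2mN_Q+\log(1/p)$ and $\lambda=\ln(1/\delta)$. It does not depend on $\mathcal E$, $\mathcal D$ or $\epsilon$.

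Given $(\mathcal E,\mathcal D)$, let $\rho$ satisfy (3). Lemma 1 gives $D(\rho\|\sigma)\le K$. Let $\mu$ be the law of one classical record $(x,o)$. Since $\mathbb E[o|x]=f(x)$, the quantities $L_\mu(h)$ and $L_\mu(\rho)$ exceed $R(h)$ and $R(\rho)$ by the same amount $\mathbb E(o-f(x))^2$. Hence
$$L_\mu(h)-L_\mu(\rho)=R(h)-R(\rho)\ge R(h)-\epsilon.$$

Suppose that the event $B=\{S:R(h_S)>\epsilon+\Gamma\}$ has $\mu^N(B)\ge\delta$. Then $\nu=\mu^N(\cdot\,|B)$ satisfies $\mathrm{KL}(\nu\|\mu^N)=-\ln\mu^N(B)\le\lambda$. So $\theta=(\mu,\rho,\nu)$ lies in $\Theta$ and has $G(H,\theta)>\Gamma$, a contradiction. This proves (5).

For the bound in expectation, use Proposition 1 with $\lambda=0$ and $\nu=\mu^N$. ∎

## APPENDIX C: EXAMPLES ATTAINING THE EXCHANGE RATE

The following construction serves for both Theorem 2 and Theorem 3.

**Proposition 2.** *Let $k\ge1$, and let $\epsilon,\gamma,a,\eta$ be as in Theorem 2. Let $\mathcal B_s$, for $s\in\{0,1\}^k$, be any CPTP maps from $n_0$ to $m$ qubits. There is a problem $(n,O,\mathcal D,\mathcal F)$ with $m$ output qubits, in which each $\mathcal E\in\mathcal F$ carries a label $s$, such that:*

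1. *One coherent query to $\mathcal E$ implements $\mathcal B_s$, and $s$ determines a function $h_s$ with $R(h_s)\le\epsilon$.*
2. *Every classical ML model with $N_C\le(1-\eta)k/c(a)$ satisfies (7) on some $\mathcal E\in\mathcal F$.*

### 1. The learning problem

Put $\Delta=a^2-\gamma$ and $N=\lfloor(1-\eta)k/c(a)\rfloor$. If $\epsilon=0$, let $q=0$. Otherwise choose a dyadic rational $q\in[0,1]$ with $\epsilon-\Delta/8<q(1-a^2)<\epsilon$. This is possible because $\epsilon<1-a^2$. Write $\epsilon_0=q(1-a^2)$.

Let $\ell$ be a large integer. In the proof of Proposition 2, $o(1)$ denotes a quantity that tends to zero as $\ell\to\infty$, uniformly over classical models, with all other parameters fixed.

Let $\Omega=\{0,1\}^{k+\ell}$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on $\Omega$. The functions $\chi_s(z)=(-1)^{s_1z_1+\dots+s_kz_k}$ are orthonormal. Fix a subset $\Omega_0\subset\Omega$ of density $q$. Define a random pair $(s,\varphi)$ as follows:

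- The label $s$ is uniform in $\{0,1\}^k$.
- For $z\notin\Omega_0$, set $\varphi(z)=a\chi_s(z)$.
- For $z\in\Omega_0$, the values $\varphi(z)$ are independent signs with means $a\chi_s(z)$.

The map $\mathcal E_{s,\varphi}$ acts on a key register of $\ell$ qubits, a data register of $k+\ell$ qubits and a work register of $n_0$ qubits. It first tests projectively whether the key is in the state $|+\rangle^{\otimes\ell}$. If so, it outputs $\mathcal B_s$ applied to the work register. If not, it measures the data register to get $z$ and outputs
$$\tfrac12\big(\mathbb 1+\varphi(z)Z\big)\otimes|0\rangle\langle0|^{\otimes(m-1)}. \tag{11}$$

Let $O$ be $Z$ on the first qubit, and let $\mathcal D$ be uniform. Let $\mathcal F$ consist of the maps $\mathcal E_{s,\varphi}$ with $\|\varphi-a\chi_s\|^2\le\epsilon$. The variable $\|\varphi-a\chi_s\|^2$ has mean $\epsilon_0$ and variance at most $4/|\Omega|$, and it vanishes if $q=0$. So the random map lies in $\mathcal F$ with probability $1-o(1)$.

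### 2. The quantum model

Setting the key to $|+\rangle^{\otimes\ell}$ implements $\mathcal B_s$. A computational basis input $x$ passes the key test with probability $2^{-\ell}$. If its data part is $z$ and its work part is $z'$, then
$$f(x)=(1-2^{-\ell})\,\varphi(z)+2^{-\ell}\operatorname{tr}\big(O\,\mathcal B_s(|z'\rangle\langle z'|)\big).$$
Define $h_s$ by the same formula with $a\chi_s$ in place of $\varphi$. On $\mathcal F$ we have $R(h_s)\le\|\varphi-a\chi_s\|^2\le\epsilon$. This proves item 1.

### 3. Lower bound for classical ML

Run a classical model on the random map $\mathcal E_{s,\varphi}$. Its smallest success probability over $\mathcal F$ is at most its average success probability plus $o(1)$. We bound this average.

*Reduction to noisy signs.* Let $h(z)$ be the average of $h_C$ over the key and work bits. Since $|f(x)-\varphi(z)|\le2^{1-\ell}$, convexity gives $\|h-\varphi\|^2\le R(h_C)+8\cdot2^{-\ell}$. For large $\ell$, success therefore implies
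$$\|h-\varphi\|^2\le\epsilon+\gamma+\Delta/8. \tag{12}$$

Replacing every output state by (11) changes the probability of (12) by at most $N2^{-\ell}=o(1)$. Any POVM on (11) can be simulated from a random sign with mean $\varphi(z)$. So it suffices to bound the probability of (12) for algorithms that adaptively choose $z_1,\dots,z_N$ and receive such signs $y=(y_1,\dots,y_N)$.

By fixing its randomness, we may take the algorithm to be deterministic. We may also assume that it never repeats a point of $\Omega_0$, because it would already know the answer. Then, given $s$, the variables $y_t\chi_s(z_t)$ are independent signs with mean $a$, and
$$\Pr[y\,|\,s]=2^{-N}\Lambda_s(y),\qquad\Lambda_s(y)=\prod_{t=1}^N\big(1+a\,y_t\chi_s(z_t)\big).$$

*Success places $s$ on a short list.* Condition on $(s,y)$, which fixes $h$. The values of $\varphi$ at unqueried points of $\Omega_0$ remain independent, with their original laws. Each such point has
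$$\mathbb E(h(z)-\varphi(z))^2=(h(z)-a\chi_s(z))^2+1-a^2,$$
and the right side is at most $4$ for every $z$. Thus $\|h-\varphi\|^2$ has conditional mean at least $\|h-a\chi_s\|^2+\epsilon_0-4N/|\Omega|$. Its conditional variance is at most $4/|\Omega|$. By Chebyshev's inequality, except with probability $o(1)$,
$$\|h-\varphi\|^2\ge\|h-a\chi_s\|^2+\epsilon_0-\Delta/8.$$
Together with (12), this gives $\|h-a\chi_s\|^2\le\gamma+3\Delta/8$. So $s$ belongs to
$$\mathcal L(y)=\{s':\|h-a\chi_{s'}\|^2\le a^2-\Delta/2\}.$$

The average squared distance from any point to $L$ orthogonal vectors of norm $a$ is at least $a^2(1-1/L)$, which is its value at their centroid. Hence $|\mathcal L(y)|\le2a^2/\Delta$.

*A short list rarely contains $s$.* Each of the $N$ independent terms in $\log\Lambda_s(y)$ has mean $c(a)$ and variance
$$\frac{(1-a^2)\operatorname{artanh}^2a}{(\ln2)^2}\le\frac{a^2}{(\ln2)^2}\le3c(a).$$
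Here we used $\operatorname{artanh}a\le\sinh(\operatorname{artanh}a)=a/\sqrt{1-a^2}$ and (4).

Put $\tau=(1-\eta/2)k$. Since $Nc(a)\le(1-\eta)k$, Chebyshev's inequality gives $\Pr[\log\Lambda_s(y)>\tau]\le12/(\eta^2k)$. On the other hand,
$$\Pr\big[s\in\mathcal L(y),\ \log\Lambda_s(y)\le\tau\big]\le\sum_y\sum_{s\in\mathcal L(y)}2^{-k}2^{-N}2^\tau\le\frac{2a^2}\Delta\,2^{-\eta k/2}.$$
Choose $\ell$ so that the $o(1)$ terms total at most $1/(\eta^2k)$. This gives (7) and proves Proposition 2. ∎

### 4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Read $s\in\{0,1\}^{2mN_Q}$ as a list of $m$-qubit Pauli operators $P_1,\dots,P_{N_Q}$. Let $\mathcal B_s$ measure an index $i$ modulo $N_Q$, apply $P_i$ to $m$ further input qubits, and output those qubits. In query $i$, the quantum model supplies the index $i$ and halves of $m$ Bell pairs. A Bell measurement then reveals $P_i$ with certainty. After $N_Q$ queries the model knows $s$ and outputs $h_s$. Proposition 2 gives both claims. ∎

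*Proof of Corollary 1.* Put $k=2mN_Q$ and $\eta=k^{-1/3}$.

For the upper bound, apply Theorem 1 with $p=2/3$, $\delta=1/3$, $a=(1-\eta)\sqrt\gamma$ and $N_C=\lceil(k+1)/c(a)\rceil$. By (4), $N_C\ge k/\gamma$. So $5\sqrt{\ln3/N_C}\le\eta\sqrt\gamma$ once $k$ exceeds an absolute constant, and (5) gives error at most $\epsilon+\gamma$.

For the lower bound, apply Theorem 2 with $a=(1+\eta)\sqrt\gamma$. This is allowed once $3\eta<\zeta$. The right side of (7) is at most $13k^{-1/3}+4k^{1/3}2^{-k^{2/3}/2}$, which tends to zero.

For large $k$ we therefore have
$$\frac{(1-\eta)k}{c((1+\eta)\sqrt\gamma)}\le N_C^\star\le\Big\lceil\frac{k+1}{c((1-\eta)\sqrt\gamma)}\Big\rceil.$$
By (4), $c(a)/a^2$ extends to a positive, uniformly continuous function on $[0,1]$. Hence $c((1\pm\eta)\sqrt\gamma)/c(\sqrt\gamma)\to1$ uniformly in $\gamma$. ∎

## APPENDIX D: NOISY ACCESS TO THE EXPERIMENT

For $\alpha>1$, the sandwiched Rényi divergence is
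$$D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{tr}\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].$$
It is infinite if $\rho$ is not supported on the support of $\sigma$, and it satisfies $D\le D_\alpha$. We use two published results.

**Fact 1** (Cooney, Mosonyi and Wilde [23]). *For every channel $\mathcal N$ and every $\alpha>1$ there are a state $\omega_\alpha$ and a finite number $\kappa_\alpha$, with $\kappa_\alpha\to C_E(\mathcal N)$ as $\alpha\downarrow1$, such that the following holds. Consider any adaptive quantum protocol that calls a channel $N$ times. Let $\rho$ be its final state when the channel is $\mathcal N$, and let $\sigma$ be its final state when the channel is $X\mapsto\operatorname{tr}(X)\omega_\alpha$. Then $D_\alpha(\rho\|\sigma)\le N\kappa_\alpha$.*

The number $\kappa_\alpha$ is the sandwiched Rényi mutual information of $\mathcal N$.

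**Fact 2** (position-based coding [24]). *Let $\psi_{A'A}$ attain $C_E(\mathcal N)$, let $0<\kappa<C_E(\mathcal N)$, and put $k=\lfloor\kappa N\rfloor$. Take $2^k$ copies of $\psi^{\otimes N}$, indexed by $s\in\{0,1\}^k$. A receiver holds all the $A'$ systems and is sent the $A$ systems of copy $s$ through $\mathcal N^{\otimes N}$. The receiver can identify $s$ with an error probability that tends to zero as $N\to\infty$, uniformly in $s$.*

*Proof of Theorem 3.* For the upper bound, fix $\alpha>1$ and $0<a<\sqrt\gamma$. Let $\sigma$ be the final memory state when $\mathcal N$ is replaced by $X\mapsto\operatorname{tr}(X)\omega_\alpha$. This map discards the output of $\mathcal E$, so $\sigma$ does not depend on $\mathcal E$.

Regarding $\mathcal E$ as part of the protocol, Fact 1 gives $D_\alpha(\rho_{\mathcal E}\|\sigma)\le N_Q\kappa_\alpha$. The map $X\mapsto\operatorname{tr}X^\alpha$ is monotone on positive operators. Hence every state $\rho$ with $\frac23\rho\le\rho_{\mathcal E}$ satisfies
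$$D(\rho\|\sigma)\le D_\alpha(\rho\|\sigma)\le K:=N_Q\kappa_\alpha+\frac\alpha{\alpha-1}\log\frac32.$$

Proposition 1 and the argument of Appendix B.3 use no other property of $\sigma$. With $\delta=1/3$ they give
$$N^\star_{C,\mathcal N}\le\Big\lceil\max\Big\{\frac K{c(a)},\ \frac{25\ln3}{(\sqrt\gamma-a)^2}\Big\}\Big\rceil.$$
So $\limsup N^\star_{C,\mathcal N}/N_Q\le\kappa_\alpha/c(a)$. Now let $\alpha\downarrow1$ and $a\uparrow\sqrt\gamma$.

For the lower bound we may assume $C_E(\mathcal N)>0$. Fix $0<\kappa<C_E(\mathcal N)$, $\eta\in(0,1)$ and $a>0$ with $\gamma<a^2<1-\epsilon$. Put $k=\lfloor\kappa N_Q\rfloor$. Let $\mathcal B_s$ take $2^k$ blocks of $m$ qubits and output block $s$, and consider the problem given by Proposition 2.

In each query, the quantum model fills every block with the $A$ part of a fresh copy of $\psi$ and keeps the $A'$ parts. By Fact 2, for large $N_Q$ it recovers $s$ with probability at least $2/3$. It therefore solves the problem to error $\epsilon$.

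The right side of (7) tends to zero, so $\liminf N^\star_{C,\mathcal N}/N_Q\ge(1-\eta)\kappa/c(a)$. Now let $\eta\downarrow0$, $\kappa\uparrow C_E(\mathcal N)$ and $a\downarrow\sqrt\gamma$. ∎

## APPENDIX E: PROOF OF THEOREM 4

The following lemma is the known mixability of the square loss [10]. We include a short proof.

**Lemma 3.** *Let $w$ be a random variable in $[-1,1]$, and put $F(y)=\mathbb E\,e^{-(w-y)^2/2}$. Then $h=\frac12\ln\frac{F(1)}{F(-1)}$ lies in $[-1,1]$, and $F(y)\le e^{-(h-y)^2/2}$ for all $y\in[-1,1]$.*

*Proof.* Put $J(y)=e^{y^2/2}F(y)=\mathbb E\,e^{wy-w^2/2}$. We have $|h|\le1$ because $e^{-2}\le J(1)/J(-1)\le e^2$.

We must show that $\ln J(y)\le hy-h^2/2$. Since $\ln J$ is convex, it suffices to check $y=\pm1$. Write $J(\pm1)=re^{\pm h}$, and let $b$ be an independent sign with mean $h$. By Hoeffding's lemma,
$$r=\mathbb E_b\big[J(b)e^{-bh}\big]=\mathbb E_w\big[e^{-w^2/2}\,\mathbb E_b\,e^{b(w-h)}\big]\le\mathbb E_w\,e^{-w^2/2+h(w-h)+(w-h)^2/2}=e^{-h^2/2}.$$
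This is the required bound. ∎

*The model.* Let $\sigma$ be as in Lemma 1, and let $\Pi$ project onto its support. By Lemma 1, every state $\rho$ in Theorem 4 is supported there. Replacing $A_x$ by $\Pi A_x\Pi$ preserves $\operatorname{tr}(\rho A_x)$ and does not increase $\operatorname{tr}(\rho A_x^2)$. So we may work on this support and assume $\sigma>0$. Define
$$W_t=\exp\Big(\ln\sigma-\frac12\sum_{i<t}(A_{x_i}-o_i)^2\Big),\qquad h_t=\frac12\ln\frac{\operatorname{tr}\big[W_t\,e^{-(A_{x_t}-1)^2/2}\big]}{\operatorname{tr}\big[W_t\,e^{-(A_{x_t}+1)^2/2}\big]}.$$

*The bound.* Apply the Golden–Thompson inequality. Then apply Lemma 3, with $w$ the outcome of measuring $A_{x_t}$ in the state $W_t/\operatorname{tr}W_t$. This gives
$$\operatorname{tr}W_{t+1}\le\operatorname{tr}\big[W_t\,e^{-(A_{x_t}-o_t)^2/2}\big]\le e^{-(h_t-o_t)^2/2}\operatorname{tr}W_t .$$
The Gibbs variational principle gives
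$$\ln\operatorname{tr}W_{T+1}\ge-(\ln2)\,D(\rho\|\sigma)-\frac12\sum_{t\le T}\operatorname{tr}[\rho(A_{x_t}-o_t)^2].$$
Since $\operatorname{tr}W_1=1$, every sequence of inputs and outcomes satisfies
$$\sum_{t\le T}(h_t-o_t)^2\le\sum_{t\le T}\operatorname{tr}[\rho(A_{x_t}-o_t)^2]+(2\ln2)\,D(\rho\|\sigma).$$

Given the past and $x_t$, the outcome $o_t$ has mean $f(x_t)$. Take expectations and subtract $\sum_t\mathbb E(o_t-f(x_t))^2$ from both sides. Lemma 1 then gives the stated inequality.

*Optimality.* Suppose the theorem held for $p=1$ with a constant $\beta$ in place of $4\ln2$. Take the problem of Theorem 2 with $\epsilon=0$, on which the quantum model predicts $f$ exactly. Run the classical model on $T=\lfloor(1-\eta)2mN_Q/c(a)\rfloor$ independent inputs from $\mathcal D$, and average its $T$ prediction functions. By convexity, the result has expected error at most $\beta mN_Q/T$ on every map in $\mathcal F$.

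By (7), its expected error on some map is at least $(1-o(1))\gamma$ as $mN_Q\to\infty$. Hence $\beta\ge2(1-\eta)\gamma/c(a)$. Let $\eta\downarrow0$ and $\gamma\uparrow a^2$, and then let $a\downarrow0$. By (4), this gives $\beta\ge4\ln2$. ∎
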